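# Nonconvex Multiple Integrals of Product Type with a Radial Envelope: How Much May the Coefficient Oscillate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $\int_\Omega g(u)f(\nabla u)\,dx$ in dimension $N\ge2$. The coefficient $g$ is continuous and lies between two positive constants. The integrand $f$ is positive, continuous and has $p$-growth. Its convex envelope $f^{**}$ is a function of a norm, constant on the unit ball and equal to $f$ outside it. We associate with $g$ an explicit set $S_g$ of generalized local minima, and prove that the minimum is attained for all such $f$ with $f(0)=f^{**}(0)$, all Lipschitz domains and all boundary data if and only if $S_g$ is Lebesgue negligible. This determines, for these integrands, how far the piecewise monotonicity hypothesis of Celada and Perrotta can be weakened. In particular, the one dimensional theorem that convexity at zero yields existence for every coefficient fails in every higher dimension, even for smooth $g$, polynomial $f$ and affine data. When $f(0)>f^{**}(0)$ and the monotonicity hypothesis fails at no more than countably many points, attainment for all data is equivalent to $S_g=\emptyset$. An example shows that the radial structure cannot be omitted.

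*Key Words:* nonconvex minimum problems; nonexistence of solutions; oscillating coefficients; sets of finite perimeter.

---

We ask which continuous coefficients $g$ yield solutions to

$$\min\Big\{\int_\Omega g(u)f(\nabla u)\,dx:\ u\in u_0+W^{1,p}_0(\Omega)\Big\},\tag{$\mathcal P$}$$

where $\Omega\subset\mathbb R^N$, $u$ is scalar and $f$ is not convex.

For $N=1$, Celada and Perrotta [4] proved, under mild growth assumptions, that $(\mathcal P)$ is solvable whenever its convexification is, provided that

- **(a)** for every $m\in\mathbb R$, $g$ is monotone on $[m-\delta,m]$ and on $[m,m+\delta]$ for some $\delta>0$;
- **(b)** $g$ has no strict local minimum point.

They show that (b) cannot be omitted, and they attribute (a) to their method. The theory of integrands which are convex at zero supports this view. If $N=1$, $f$ is superlinear and $f(0)=f^{**}(0)$, it suffices that the level sets of $g$ have negligible boundaries, by the work of Fusco, Marcellini and Ornelas [9], and Ornelas [14] removed this condition too (see the account in [4]).

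For $N\ge2$ one assumes that $f^{**}$ is affine on each component of $\{f^{**}<f\}$. A condition of this kind is needed already for constant $g$ [6, 8]. Under it, attainment was proved in [5], again assuming (a) and (b), and was extended to general autonomous integrands in [3]. See [11] for a discussion and for radial problems on a ball. To our knowledge, it has not been decided how much of (a) is needed in several variables.

It turns out that (a) cannot be dropped, even when $f$ is convex at zero. Let $\phi\ge0$ be a bounded smooth function whose zero set is a Cantor set of positive measure in $[0,1]$. We shall see that

$$\min\Big\{\int_{(0,2)^N}\big(1+\phi(u)\big)\big[1+|\nabla u|^2(|\nabla u|^2-1)^2\big]dx:\ u=x_1/2\text{ on the boundary}\Big\}$$

has no solution for any $N\ge2$. The reason is that the level surfaces corresponding to the zeros of $\phi$ behave like minimal surfaces, and the lateral boundary holds them in place.

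Our main result identifies the obstruction exactly for the integrands described in the abstract. Call a point $m$ *sheltered* if there are $\lambda,\delta>0$ such that

$$g(m)-g(s)\le\lambda\,\Big|\int_m^s\big(g(r)-g(m)\big)^+dr\Big|,\qquad |s-m|\le\delta.\tag{$*$}$$

Thus $g$ may fall below $g(m)$ near $m$, but only behind a hill of proportionate area. Let $S_g$ be the set of sheltered points that belong to no nondegenerate closed interval on which $g$ is constant.

Theorem 1.2 states that existence holds for all these integrands that are convex at zero, and all data, if and only if $|S_g|=0$. Consequently, (a) may fail on any null set, while no measurable set of positive measure is admissible as an exceptional set. Moreover, the hypothesis of [9] on level sets does not suffice. Theorem 1.3 gives the exact replacement for (b) when $f$ is not convex at zero and (a) has at most countably many exceptions.

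The comparison functions of [4, 5] decrease the integral because $g$ is monotone on their range, and no such range need exist here. Instead, we extract from the superlevel sets of a relaxed solution certain subsets that minimize a perimeter functional from one side, and we iterate an estimate on the contact between two such sets. The passage to perimeters adapts the coarea argument used for phase transitions [13]. Lemma 2.3 uses De Giorgi's density argument, whose counterparts for double-well potentials are in [2, 16]. The final covering argument is that of [4, 5].

Section 1 contains the notation, the statements, their consequences and the examples. Section 2 contains the proofs of the two theorems.

## 1. NOTATION AND STATEMENT OF THE MAIN RESULTS

Throughout, $N\ge2$. A *coefficient* is a continuous function $g:\mathbb R\to\mathbb R$ with $0<\inf g\le\sup g<\infty$. By *data* we mean a bounded open set $\Omega$ with Lipschitz boundary and a function $u_0\in W^{1,p}(\Omega)$. We write $|E|$ for Lebesgue measure, $|\xi|$ for the Euclidean norm and $|\xi|_1=\sum_i|\xi_i|$.

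Let $\mathcal R$ be the class of continuous $f:\mathbb R^N\to[1,\infty)$ for which there are a norm $\gamma$, a convex function $h$ on $[0,\infty)$ and constants $p>1$, $c_0,c_1>0$ such that

$$h=1\text{ on }[0,1],\qquad c_0r^p\le h(r)\le c_1(1+r^p),\qquad f=h\circ\gamma\text{ on }\{\gamma\ge1\}.$$

Then $f^{**}=h\circ\gamma$. We let $\mathcal R_0$ consist of those $f\in\mathcal R$ with $f(0)=1$, that is, $f(0)=f^{**}(0)$. For instance,

$$f_1(\xi)=1+|\xi|_1^2(|\xi|_1^2-1)^2,\qquad f_2(\xi)=1+|\xi|^2(|\xi|^2-1)^2$$

belong to $\mathcal R_0$, and the Bolza integrand $1+(|\xi|-1)^2$ belongs to $\mathcal R\setminus\mathcal R_0$. Up to a constant factor, $\mathcal R$ contains every positive, continuous, nonconvex function of a norm with $p$-growth that satisfies the affinity assumption of [5]. Indeed, an even function which is affine on an annulus is constant there.

Let $(\mathcal P^{**})$ be the problem with $f^{**}$ in place of $f$. For continuous $f$ with two-sided $p$-growth, $(\mathcal P^{**})$ has solutions and the same infimum as $(\mathcal P)$ [7, Chapter 9]. Hence the solutions to $(\mathcal P)$ are exactly the solutions to $(\mathcal P^{**})$ such that $f(\nabla u)=f^{**}(\nabla u)$ a.e.

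Every solution $u$ to $(\mathcal P^{**})$ is continuous in $\Omega$ and differentiable a.e. This is classical for $p>N$. For $p\le N$, continuity and the estimate

$$\sup_{|y-x|\le r/2}|u(y)-k|\le C\Big(r^{-N}\int_{|y-x|\le r}|u-k|^p\,dy\Big)^{1/p}+Cr,\qquad k\in\mathbb R,$$

follow from the theory of Giaquinta and Giusti [10, Chapter 7]. Taking $k=u(x)$ at a point of $L^p$-differentiability shows that $u$ is pointwise Lipschitz at $x$, so Stepanov's theorem applies.

We denote by $\|\cdot\|$ the norm dual to $\gamma$. Distances and the closed balls $B_r(x)$, $B_r=B_r(0)$, refer to this norm. Thus $\gamma(\nabla\operatorname{dist}(\cdot,D))=1$ a.e. outside a nonempty closed set $D$. For $E\subset\Omega$ and $\nu\in\mathbb R$ we set

$$P(E;V)=\int_{V\cap\partial^*E}\gamma(n_E)\,d\mathcal H^{N-1},\qquad P(E)=P(E;\Omega),\qquad\mathcal F_\nu(E)=P(E)-\nu|E|,$$

with $P(E)=\infty$ if $E$ does not have finite perimeter. We use the standard compactness and semicontinuity theorems, the isoperimetric inequality and the coarea formula for $P$ (see [1, 12]), together with

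$$\mathcal F_\nu(E\cup D)+\mathcal F_\nu(E\cap D)\le\mathcal F_\nu(E)+\mathcal F_\nu(D).\tag{1.1}$$

The divergence theorem gives

$$P(E)\ge N|E|/r\quad\text{for }E\subset B_r(x)\subset\Omega,\quad\text{with equality for }E=B_r(x).\tag{1.2}$$

Finally, for $\kappa\in\mathbb R$ we put

$$\Psi_\kappa(s)=e^{-\kappa s}g(s)+\kappa\int_0^se^{-\kappa r}g(r)\,dr,$$

so that $d\Psi_\kappa=e^{-\kappa s}dg$. By *reflection* we mean replacing $u$ with $-u$ and $g(s)$ with $g(-s)$. It replaces $\Psi_\kappa(s)$ with $\Psi_{-\kappa}(-s)$.

**Proposition 1.1.** *Let $g$ be a coefficient.*

*(i) Suppose that $\Psi_\kappa\ge\Psi_\kappa(t)$ on $[b,t]$, and let $t^-$ be the least point of $[b,t]$ such that $g$ is constant on $[t^-,t]$. Then $\Psi_{\kappa'}>\Psi_{\kappa'}(t^-)$ on $[b,t^-)$ for every $\kappa'<\kappa$.*

*(ii) The inequality in $(*)$ holds on a right neighborhood of $m$ for some $\lambda>0$ if and only if $\Psi_\lambda\ge\Psi_\lambda(m)$ on a right neighborhood of $m$ for some $\lambda>0$. The same is true on the left, with $\Psi_{-\lambda}$.*

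*Proof.* (i) Set $\psi=\Psi_\kappa-\Psi_\kappa(t)\ge0$ and $\omega(s)=e^{(\kappa-\kappa')s}$. Integration by parts gives

$$\Psi_{\kappa'}(s)-\Psi_{\kappa'}(t)=\omega(s)\psi(s)+\int_s^t\omega'\psi\,dr.$$

This is positive unless $\psi=0$ on $[s,t]$, that is, unless $g$ is constant there.

(ii) We may take $m=0$. With $\phi=g-g(0)$,

$$\Psi_\lambda(s)-\Psi_\lambda(0)=e^{-\lambda s}\phi(s)+\lambda\int_0^se^{-\lambda r}\phi\,dr.$$

If this is nonnegative, then $-\phi(s)\le\lambda e^{\lambda s}\Phi(s)$, where $\Phi(s)=\int_0^s\phi^+$. Conversely, suppose that $\phi^-\le\lambda\Phi$. For small $s>0$,

$$\Psi_{4\lambda}(s)-\Psi_{4\lambda}(0)\ge-\lambda\Phi(s)+4\lambda\big(\tfrac12-\lambda s\big)\Phi(s)\ge0.$$

The statement on the left follows by reflection. ∎

We can now state the main results.

**Theorem 1.2.** *Let $N\ge2$ and let $g$ be a coefficient. The following are equivalent.*

1. *$(\mathcal P)$ has a solution for every $f\in\mathcal R_0$ and all data.*
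2. *$(\mathcal P)$ has a solution for $f=f_1$, every Euclidean ball $\Omega$ and every affine $u_0$.*
3. *$|S_g|=0$.*

**Theorem 1.3.** *Let $N\ge2$, let $g$ be a coefficient and let $f\in\mathcal R\setminus\mathcal R_0$. If $(\mathcal P)$ has a solution for all data, then $S_g=\emptyset$. The converse holds if (a) fails at no more than countably many points.*

Condition 3 is sufficient for each $f\in\mathcal R_0$, but we do not claim that it is necessary for each of them. We do not know whether the countability assumption in Theorem 1.3 can be removed.

To compare these results with (a) and (b), note that if $g\le g(m)$ on one side of a sheltered point $m$, then $g$ is constant near $m$ on that side. Therefore,

$$\text{a point of }S_g\text{ at which (a) holds is a strict local minimum point.}\tag{1.3}$$

So (a) and (b) together imply $S_g=\emptyset$.

The function equal to $1+(s\sin(1/s))^+$ for $s>0$ and to $1$ for $s\le0$ is given in [4] as a coefficient that satisfies (b) but not (a). It has $S_g=\emptyset$, so it yields existence for every $f\in\mathcal R$. The even function that agrees with it for $s\ge0$ also satisfies (b), but has $0\in S_g$.

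**Corollary 1.4.** *Let $Z\subset\mathbb R$ be measurable. If $|Z|=0$, every coefficient satisfying (a) outside $Z$ yields existence for all $f\in\mathcal R_0$ and all data. If $|Z|>0$, there is a $C^\infty$ coefficient satisfying (b), and (a) outside $Z$, for which $(\mathcal P)$ has no solution with $f=f_2$, $u_0=x_1/2$ and $\Omega$ a suitable cube.*

*Proof.* Strict local minimum points are countable, so the first assertion follows from (1.3) and Theorem 1.2.

If $|Z|>0$, choose a compact, perfect, nowhere dense set $K\subset Z$ with $|K|>0$. Let $g=1+\phi$, where $\phi\ge0$ is bounded, smooth and vanishes exactly on $K$. Then $K\subset S_g$. By Lemma 2.5(iii) below, every solution to $(\mathcal P^{**})$ equals $u_0$ on $\Omega\cap u_0^{-1}(K)$, and so has gradient $e_1/2$ a.e. there. Since $f_2(e_1/2)>1=f_2^{**}(e_1/2)$, $(\mathcal P)$ has no solution whenever this set has positive measure. This also covers the example in the introduction.

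To obtain (b), and (a) outside $K$, take $\phi$ first increasing and then decreasing on each bounded gap of $K$, and monotone on the two unbounded gaps. ∎

**Corollary 1.5.** *There is a $C^\infty$ coefficient with countable level sets for which $(\mathcal P)$ has no solution with $f=f_1$, some ball $\Omega$ and some affine $u_0$.*

*Proof.* Take $K$ as above. Let $\phi\ge0$ be smooth, bounded, integrable, zero exactly on $K$ and analytic on each gap. For example, use a sufficiently small multiple of $\exp(-1/((s-\alpha)(\beta-s)))$ on each bounded gap $(\alpha,\beta)$, and $\exp(-s^2-1/\operatorname{dist}(s,K))$ on the other two. Set

$$g(s)=1+\phi(s)+\int_{-\infty}^s\phi\,dr.$$

Then $\Psi_{-1}(s)=e^s\phi(s)+\text{const}$. Thus $g$ is analytic and nonconstant on each gap. It is also strictly increasing on $K$, so its level sets are countable.

Each $m\in K$ minimizes $\Psi_{-1}$, and $g\ge g(m)$ on $[m,\infty)$. Hence $K\subset S_g$ by Proposition 1.1(ii), and Theorem 1.2 applies. ∎

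The last example shows that the affinity assumption of [5] cannot replace the assumption $f\in\mathcal R$.

**Example 1.6.** *Let $f(\xi)=1+(|\xi-2e_1|-1)^2$. Then $f(0)=f^{**}(0)$, and $f^{**}$ is constant on the ball $\{f^{**}<f\}$. Nevertheless, $(\mathcal P)$ has no solution for a suitable smooth coefficient with $S_g=\emptyset$ and suitable Lipschitz data.*

*Proof.* Take $K$ as above and $g=1-\phi$, where $\phi$ is smooth, $0\le\phi\le1/4$, and $\phi$ vanishes exactly on $K$. Give each bump of $\phi$ a flat top, so that $g$ is locally monotone outside $K$. By (1.3), $S_g\subset K$. The points of $K$ are maximum points near which $g$ is not constant, so they are not sheltered. Hence $S_g=\emptyset$.

Put $\tau=(2-1/g)^{1/2}$ and $\beta=2g(1-\tau)$. The tangent plane to $f^{**}(\xi)=1+((|\xi-2e_1|-1)^+)^2$ at $\tau(s)e_1$ gives

$$g(s)f^{**}(\xi)\ge1-\beta(s)\xi_1.\tag{1.4}$$

For $s\notin K$, equality holds exactly at $\xi=\tau(s)e_1$. For $s\in K$, it holds in particular at $\xi=2e_1$.

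Let $z$ be the inverse of $s\mapsto\int_0^s(\frac12\chi_K+\tau^{-1}\chi_{\mathbb R\setminus K})\,dr$. Let $u_0=z(x_1)$, and let $\Omega$ be a cube with $K\subset u_0(\Omega)$. Then $u_0$ gives equality in (1.4) a.e. The integral of $\beta(u)\partial_1u$ depends only on the boundary values, so every solution $u$ to $(\mathcal P^{**})$ gives equality as well. In particular, $\beta(u)\partial_2u=0$ a.e.

Let $\mathcal B$ be a primitive of $\beta$. The function $\mathcal B(u)-\mathcal B(u_0)\in W^{1,2}_0(\Omega)$ has zero derivative in $x_2$, so it vanishes. Since $\mathcal B$ is strictly increasing, $u=u_0$. But $\nabla u_0=2e_1$ on a set of positive measure, and $f(2e_1)>f^{**}(2e_1)$. ∎

## 2. PROOF OF THE MAIN RESULTS

In this section $f\in\mathcal R$, $g$ is a coefficient and $u$ solves $(\mathcal P^{**})$. Lemma 2.1 produces sets that minimize $\mathcal F_\nu$ from one side. Lemmas 2.2 and 2.3 use these sets to locate the points where $\gamma(\nabla u)<1$, and Lemma 2.4 modifies $u$ near such points. Lemma 2.5 provides the nonexistence statements.

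Fix $T\ge1$ such that $h(r)\ge1+r$ for $r\ge T$. Given a Lipschitz function $c$ on an interval, with $0\le c\le g$, set

$$a(s)=\min_{1\le r\le T}\frac{g(s)h(r)-c(s)}r,$$

and let $\tau(s)$ be the least minimum point. Then $a$ is continuous, $\tau$ is Borel, and

$$\frac{g-c}T\le a\le g-c,\qquad g(s)h(r)\ge c(s)+a(s)r\quad(r\ge0),\tag{2.1}$$

with equality in the last inequality for $r=\tau(s)$. For $r\notin[1,T]$, that inequality follows from $a\le g-c$ and the choice of $T$.

**Lemma 2.1.** *Let $b\le t$, $\kappa\ne0$, $\nu<\min\{\kappa,T\kappa\}$ and $\ell\ge0$. Assume that $\Psi_\kappa>\Psi_\kappa(t)$ on $[b,t)$. Let $Q$ be a compact set of finite perimeter such that $Q+B_{\ell+t-b}\subset\Omega\cap\{u\ge b\}$. Then there is a compact set $E\subset Q$ of finite perimeter with the following properties.*

*(i) $u\ge t$ on $E+B_\ell$.*

*(ii) $E$ contains every $x\in Q$ such that $u(y)\ge t-(\|y-x\|-\ell)^+$ for all $y\in B_{\ell+t-b}(x)$.*

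*(iii) $\mathcal F_\nu(E)\le\mathcal F_\nu(D)$ whenever $E\subset D\subset Q$.*

*Proof.* If $b=t$, take $E=Q$. Otherwise, consider

$$\tilde c(s)=g(s)-e^{\kappa s}\big(\Psi_\kappa(s)-\Psi_\kappa(t)\big).$$

This function is $C^1$ and satisfies $\tilde c'=-\kappa(g-\tilde c)$, $\tilde c(t)=g(t)$ and $\tilde c<g$ on $[b,t)$. Put $c=\max\{\tilde c,0\}$ on $[b,t]$. If $\kappa>0$, then $c=\tilde c$ and $c'\le-\kappa a$. If $\kappa<0$, then $c'\le-T\kappa a$. In both cases,

$$c'+\nu a<0\quad\text{a.e. on }(b,t).\tag{2.2}$$

Set $\varrho(s)=\ell+\int_s^tdr/\tau(r)$, so that $\varrho(s)\le\ell+t-s$. Define $W=t$ on $[0,\ell]$, $W=\varrho^{-1}$ on $[\ell,\varrho(b)]$ and $W=b$ beyond $\varrho(b)$. The compact set

$$E=\{x\in Q:\ u(y)\ge W(\|y-x\|)\text{ for all }y\in B_{\ell+t-b}(x)\}$$

satisfies (i) and (ii).

Let $D$ minimize $\mathcal F_\nu$ among the sets between $E$ and $Q$. It remains to show that $|D\setminus E|=0$, and we may assume $|D|>0$. Let $D_0\subset Q$ be the support of Lebesgue measure restricted to $D$. Put $d=\operatorname{dist}(\cdot,D_0)$ and $w=W\circ d$. Define $v=\max\{u,w\}$ on $\{d<\varrho(b)\}$ and $v=u$ elsewhere. Since $w=b\le u$ on $\{d=\varrho(b)\}$, the function $v$ is admissible.

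We claim that

$$\mathcal F_\nu(\{v>s\})\le\mathcal F_\nu(\{u>s\}),\qquad b<s<t.\tag{2.3}$$

If $\|z\|<\varrho(s)$, then $E+z\subset\{u>s\}$. So, for any set $U\supset\{u>s\}$, the minimality of $D$ gives $\mathcal F_\nu(D+z)\le\mathcal F_\nu(U\cap(D+z))$. By (1.1),

$$\mathcal F_\nu(U\cup(D+z))\le\mathcal F_\nu(U).$$

Apply this successively along a sequence $z_j$ that is dense in $\{\|z\|<\varrho(s)\}$, starting from $U=\{u>s\}$.

The union of the sets $D+z_j$ equals $\{d<\varrho(s)\}$ up to a null set. Otherwise the uncovered part $Y$ has a density point $y$ with $\|y-x\|<\varrho(s)$ for some density point $x$ of $D$. The continuous function $z\mapsto|Y\cap(D+z)|$ is then positive at $y-x$, hence at some $z_j$, which is absurd. Since $\{v>s\}=\{u>s\}\cup\{d<\varrho(s)\}$, lower semicontinuity proves (2.3).

Almost everywhere on $\{v>u\}$ we have either $\gamma(\nabla w)=\tau(w)$, or $w=t$ and $\nabla w=0$. In both cases $g(w)f^{**}(\nabla w)=c(w)+a(w)\gamma(\nabla w)$. Put $\omega(s)=|\{u\le s<v\}|$. The minimality of $u$, (2.1), the coarea formula and (2.3) yield

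$$\begin{aligned}0&\le\int_{\{v>u\}}\big[c(v)-c(u)+a(v)\gamma(\nabla v)-a(u)\gamma(\nabla u)\big]dx\\&=\int_b^t\Big(c'\omega+a\big[P(\{v>s\})-P(\{u>s\})\big]\Big)ds\le\int_b^t(c'+\nu a)\,\omega\,ds.\end{aligned}$$

By (2.2), $\omega=0$ a.e., so $v=u$. Hence $D_0\subset E$. ∎

The next lemma is the core of the paper.

**Lemma 2.2.** *For a.e. $x$ such that $0<\gamma(\nabla u(x))<1$, the point $u(x)$ is sheltered.*

*Proof.* Suppose not. By a countable decomposition of the points of differentiability, there are $\xi_0$ with $\theta:=\gamma(\xi_0)\in(0,1)$, a number $r_0>0$ and a compact set $G$ with the following properties. We have $|G|>0$ and $\operatorname{diam}G\le r_0/2$, no point of $u(G)$ is sheltered, and

$$|u(y)-u(x)-\xi_0\cdot(y-x)|\le\delta\|y-x\|\qquad\text{for }x\in G,\ y\in B_{r_0}(x)\subset\Omega,$$

where $\delta=\theta(1-\theta)/100$.

Choose $e$ with $\|e\|=1$ and $\xi_0\cdot e=\theta$. Write $x=x'+x_ee$ with $x'\in H=\xi_0^\perp$. Then $|x_e|\le\|x\|$ and $\|x'\|\le2\|x\|$. The map $x\mapsto(x',u(x))$ is bi-Lipschitz on $G$, so its image has positive measure.

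By Fubini's theorem there is a level $m\in u(G)$, which is a density point of $u(G)$, such that the projection $\Sigma'\subset H$ of $\Sigma=G\cap\{u=m\}$ has positive $\mathcal H^{N-1}$ measure. After translations, $m=0$, $0\in\Sigma$, and $0$ is a density point of $\Sigma'$ in $H$. Fix $\sigma\in(0,r_0/10]$ so small that, for $0<r\le\sigma$, the sheltered points of $[-r,r]$ have measure less than $r/2$. We have

$$|u(y)-\theta(y-z)_e|\le\delta\|y-z\|,\qquad z\in\Sigma,\ y\in B_{5\sigma}.\tag{2.4}$$

For $\mu>0$ we consider pairs $(A,t)$ such that

$$0<t\le\sigma,\qquad|A|\le\delta t,\qquad\Psi_\mu>\Psi_\mu(t)\text{ on }[A,t).\tag{2.5}$$

Set $\Lambda=4/\delta$. The argument has three steps.

**Step 1.** Condition (2.5) implies $\mu t\le2N$.

**Step 2.** There is $\mu_0$ such that, for $\mu\ge\mu_0$, no pair satisfies both (2.5) and

$$\Psi_{-2\Lambda\mu}>\Psi_{-2\Lambda\mu}(A)\text{ on }[-\sigma,A).\tag{2.6}$$

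**Step 3.** The first two steps imply that $0$ is sheltered, which is a contradiction.

*Proof of Step 1.* Let $\eta=(1-\theta)/2$ and $Q=B_t((2+\eta)te)$. If $y\in Q+B_{t-A}$, then $y_e\ge(\eta-\delta)t$ and $\|y\|\le5t$. So (2.4) gives $u(y)\ge44\delta t\ge A$.

Apply Lemma 2.1 on $[A,t]$ with $\kappa=\mu$, $\nu=\mu/2$ and $\ell=0$. By (iii) and (1.2),

$$(N/t-\mu/2)|E|\le(N/t-\mu/2)|Q|.$$

If $\mu t>2N$, this forces $E=Q$. Then

$$t\le u((1+\eta)te)\le(\theta+\delta)(1+\eta)t<t,$$

which is impossible.

*Proof of Step 2.* Assume (2.5) and (2.6), and set

$$R=\frac{2N}{\delta\mu},\qquad\lambda=3T\Lambda\mu,\qquad\Delta(x)=\operatorname{dist}(x,\Sigma).$$

Then $t\le\delta R$ by Step 1, and $\lambda R$ does not depend on $\mu$. Below, the constants $C$ are independent of $\mu,A,t$, and the symbols $o(\cdot)$ refer to $R\to0$, uniformly in $A,t$.

For small $R$, (2.4) gives $u\ge-(\theta+\delta)(6R+\sigma)\ge-\sigma$ on $B_{5R+t+\sigma}$. So Lemma 2.1 applies on $[-\sigma,A]$ to the ball $B_{5R}$, with $\kappa=-2\Lambda\mu$, $\nu=-\lambda$ and $\ell=t-A$. It yields a compact set $E\subset B_{5R}$ such that $u\ge A$ on $E+B_{t-A}$ and

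$$P(E)\le P(E\cup Y)+\lambda|Y\setminus E|,\qquad Y\subset B_{5R}.\tag{2.7}$$

Using (2.4) with $z$ nearest to $x$, we find

$$u(y)\ge u(x)-2\delta\Delta(x)-(\theta+\delta)\|y-x\|.$$

Since $\theta+\delta<1$ and $A+(\theta+\delta)\ell\le(\theta+2\delta)t$, Lemma 2.1(ii) shows that

$$x\in B_{5R},\quad u(x)\ge(\theta+2\delta)t+2\delta\Delta(x)\quad\Longrightarrow\quad x\in E.\tag{2.8}$$

Consider the cone $\Gamma=\{\|x'\|\le R-x_e\}$, whose vertex is $Re$, and let $Q=E\cap\Gamma$. On $E$ we have $\theta x_e\ge A-5\delta R$, hence $x_e\ge-R/2$. Thus $Q\subset B_{2R}$. By (2.4) and (2.8), $Q$ contains the ball $B^*=B_{R/8}(Re/2)$.

Let $D$ minimize $\mathcal F_{\mu/2}$ among all subsets of $Q$. By (1.2),

$$\mathcal F_{\mu/2}(D)\le(8N/R-\mu/2)|B^*|\le-\mu|B^*|/4.\tag{2.9}$$

We may assume that $D\subset\{u\ge t\}$. Indeed, Lemma 2.1 applies to $Q$ on $[A,t]$, with $\kappa=\mu$, $\nu=\mu/2$ and $\ell=0$. It gives $E_1\subset Q\cap\{u\ge t\}$ with $\mathcal F_{\mu/2}(E_1)\le\mathcal F_{\mu/2}(E_1\cup D)$. By (1.1), $D\cap E_1$ is then a minimizer too.

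For $0<s<1$, put $\Phi_s(x)=x+s(x-Re)$ and $D_s=\Phi_s(D)\subset\Gamma\cap B_{5R}$. We estimate $|D_s\setminus E|$ from below and from above.

*Lower bound.* By (1.1) and (2.7), $P(D_s\cap E)\le P(D_s)+\lambda|D_s\setminus E|$. As $D_s\cap E\subset Q$, it follows that

$$\mathcal F_{\mu/2}(D)\le\mathcal F_{\mu/2}(D_s)+(\lambda+\mu/2)|D_s\setminus E|.$$

By scaling, and because $\mathcal F_{\mu/2}(D)<0$,

$$\mathcal F_{\mu/2}(D_s)\le(1+s)^N\mathcal F_{\mu/2}(D)\le(1+s)\mathcal F_{\mu/2}(D).$$

Together with (2.9), these inequalities give

$$|D_s\setminus E|\ge\frac{s|B^*|}{16T\Lambda}.\tag{2.10}$$

*Upper bound.* Consider the compact set $X=(Q\cap\{u\ge t\})\setminus\operatorname{int}E$. If $x\in X$, then (2.8) and continuity give

$$t\le u(x)\le(\theta+2\delta)t+2\delta\Delta(x).$$

Hence $(1-\theta-2\delta)u(x)\le2\delta\Delta(x)$, and so $0<u(x)\le\theta\Delta(x)/25$. By (2.4), $|(x-z)_e|\le\|x-z\|/2$ for every $z\in\Sigma$. Therefore

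$$0<\Delta(x)\le\|x-z\|\le2\|x'-z'\|,\qquad x\in X,\ z\in\Sigma.\tag{2.11}$$

Thus the open discs in $H$ with center $x'$ and radius $\Delta(x)/2$, for $x\in X$, lie in $B_{5R}\setminus\Sigma'$. Vitali's lemma selects disjoint discs, corresponding to points $x_i$, such that the disc of each $x\in X$ meets that of some $x_i$ with $\Delta(x)\le2\Delta_i$. Here $\Delta_i=\Delta(x_i)$. Since $0$ is a density point of $\Sigma'$,

$$\sum_i\Delta_i^{N-1}=o(R^{N-1}).$$

Let $z_i\in\Sigma$ be nearest to $x_i$. For $x$ and $x_i$ as above, $\|x'-z_i'\|\le\frac32\Delta_i+2\Delta_i$, so (2.11) gives $\|x-z_i\|\le7\Delta_i$. Consequently,

$$X\subset V:=\bigcup_i\operatorname{int}B_{8\Delta_i}(z_i),$$

and these balls lie in $B_{3R}$ when $R$ is small. For each such ball $B$, (2.7) gives $P(E;\operatorname{int}B)\le P(B)+\lambda|B|\le C\Delta_i^{N-1}$. Hence $P(E;V)=o(R^{N-1})$.

Choose an open set $V_1$ with $X\subset V_1\Subset V$. The set $(Q\cap\{u\ge t\})\setminus V_1$ is a compact subset of $\operatorname{int}E$, so $\Phi_s$ maps it into $E$ for small $s$. Therefore, for small $s$,

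$$|D_s\setminus E|\le(1+s)^N\int_{V_1}|\chi_E\circ\Phi_s-\chi_E|\,dx\le CsR\,P(E;V)=s\,o(R^N).$$

The second inequality follows by mollifying $\chi_E$ and integrating along the segments from $x$ to $\Phi_s(x)$. For small $R$ this contradicts (2.10).

*Proof of Step 3.* For $\mu>0$, define the nonempty closed sets

$$K^+_\mu=\{s\in[-\sigma,\sigma]:\Psi_\mu\ge\Psi_\mu(s)\text{ on }[s,\sigma]\},$$

$$K^-_\mu=\{s\in[-\sigma,\sigma]:\Psi_{-\mu}\ge\Psi_{-\mu}(s)\text{ on }[-\sigma,s]\}.$$

Let $d^\pm(\mu)$ be their distances from $0$, and let $d=\max\{d^+,d^-\}$. Our assumptions are invariant under reflection, so the reflected forms of Steps 1 and 2 hold as well, possibly with a larger $\mu_0$.

The least minimum point of $\Psi_\mu$ on $[0,\sigma]$ belongs to $K_\mu^+$. By Step 1 with $A=0$, it is at most $2N/\mu$. By reflection,

$$\mu\,d(\mu)\le2N,\qquad\mu>0.\tag{2.12}$$

Now let $\mu\ge\mu_0$. Take $A_0\in K^-_{\Lambda\mu}$ nearest to $0$, and let $A$ be the least point of $[-\sigma,A_0]$ such that $g$ is constant on $[A,A_0]$. By Proposition 1.1(i), $A$ satisfies (2.6). All points of $(A,A_0)$ are sheltered, so the choice of $\sigma$ gives $|A|\le2|A_0|$.

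Let $t$ be the least minimum point of $\Psi_\mu$ on $[A,\sigma]$, so that $t\in K_\mu^+$. If $|t|>|A|/\delta$, then $t>0$ and (2.5) holds, contrary to Step 2. Thus $d^+(\mu)\le(2/\delta)\,d^-(\Lambda\mu)$. With the reflected inequality, this gives

$$\mu\,d(\mu)\le\tfrac12\,\Lambda\mu\,d(\Lambda\mu),\qquad\mu\ge\mu_0.$$

Iterating and using (2.12), we obtain $d(\mu_0)=0$. Hence $0\in K^+_{\mu_0}\cap K^-_{\mu_0}$, and $0$ is sheltered by Proposition 1.1(ii). ∎

**Lemma 2.3.** *If $|\{u=m\}|>0$, then $m$ is sheltered, and $g\circ u$ is constant in a neighborhood of a.e. point of $\{u=m\}$.*

*Proof.* We may take $m=0$. Let $G_k$ be the set of points $x$ such that $|u(y)|\le\|y-x\|$ for all $y\in B_{1/k}(x)\subset\Omega$. Almost every point of $\{u=0\}$ is a density point of some $G_k$ and a point where $u$ has zero differential. Take such a point as the origin.

For small $R$, set $\sigma=R/(16N)$ and $\lambda=1/\sigma$. Then $\sigma\le1/k$ and $|u|\le\sigma$ on $B_{3R}$. Let $A_-$ be the least minimum point of $\Psi_{-\lambda}$ on $[-\sigma,0]$, and let $A_+$ be the greatest minimum point of $\Psi_\lambda$ on $[0,\sigma]$. We first show that, for small $R$,

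$$A_-\le u\le A_+\quad\text{on }B_R.\tag{2.13}$$

Apply Lemma 2.1 on $[-\sigma,A_-]$ with $Q=B_{2R}$, $\kappa=-\lambda$, $\nu=-2T\lambda$ and $\ell=0$. The resulting set $E\subset\{u\ge A_-\}$ contains $G_k\cap Q$, so $|Q\setminus E|=o(R^N)$.

For $x\in B_R$ and $0<\rho\le R$, put $V(\rho)=|B_\rho(x)\setminus E|$. Comparing $E$ with $E\cup B_\rho(x)$ and using the isoperimetric inequality, we get

$$C^{-1}V^{1-1/N}\le P(B_\rho(x)\setminus E)\le2V'+2T\lambda V\qquad\text{for a.e. }\rho.$$

Since $\lambda V^{1/N}=o(1)$, the last term can be absorbed on the left. If $V(R/2)>0$, integration gives $V(R)\ge C^{-1}R^N$, which is false for small $R$. Hence $V(R/2)=0$, and $x\in E$ because $E$ is closed. Together with reflection, this proves (2.13).

By Proposition 1.1(i) with $\kappa'=0$, we have $g\ge g(A_+)$ on $[0,A_+]$. The inequality $\Psi_\lambda(A_+)\le\Psi_\lambda(0)$ reads

$$\lambda\int_0^{A_+}e^{-\lambda r}\big(g-g(A_+)\big)dr\le g(0)-g(A_+).$$

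It follows that $\int_0^{A_+}(g-g(A_+))\le3\sigma(g(0)-g(A_+))$. The analogous statements hold on $[A_-,0]$. By reflection we may assume $g(A_+)\le g(A_-)$. Then $\phi=g-g(A_+)$ is nonnegative on $[A_-,A_+]$, and

$$\int_{A_-}^{A_+}\phi\,dr\le6\sigma\phi(0).\tag{2.14}$$

Let $w(y)=\min\{A_+,\,A_-+R-\|y\|\}$ and $Y=B_R\cap\{w>u\}$. We may replace $u$ with $w$ on $Y$, and $f^{**}(\nabla w)=1$. So minimality, (2.13), (2.14) and (1.2) give

$$\int_Y\phi(u)\,dx\le\int_{B_R}\phi(w)\,dx\le P(B_R)\int_{A_-}^{A_+}\phi\,dr\le\tfrac38|B_R|\,\phi(0).$$

If $\phi(0)>0$, then $A_+>0$ and $Y\supset\{u=0\}\cap B_{R-2\sigma}$. For small $R$ this set has measure at least $|B_R|/2$, a contradiction.

Thus $\phi(0)=0$, and $g$ is constant on $[A_-,A_+]$ by (2.14). By (2.13), $g\circ u$ is constant on $B_R$. Moreover, $0$ minimizes $\Psi_{-\lambda}$ on $[-\sigma,0]$ and $\Psi_\lambda$ on $[0,\sigma]$, so it is sheltered. ∎

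Call $x\in\Omega$ *movable* if $u$ is differentiable at $x$, $\gamma(\nabla u(x))<1$, and the values of $u$ near $x$ lie in a nondegenerate compact interval $J$ of one of two kinds: either $g$ is constant on $J$, or $g$ is monotone on $J$ and $u(x)\in\operatorname{int}J$. The following lemma is the construction of [4, 5] in our setting.

**Lemma 2.4.** *There is a solution $v$ to $(\mathcal P^{**})$ such that, for a.e. $x$, either $\gamma(\nabla v(x))=1$, or $x$ is not movable and $\nabla v(x)=\nabla u(x)$.*

*Proof.* Let $x$ be movable. Up to reflection, $g$ is nonincreasing on $J$ and $u(x)<\max J$. Choose $\theta<1$ and $r>0$ such that $u(y)\in J$ and $|u(y)-u(x)|\le\theta\|y-x\|$ on $B_r(x)$. For small $\varepsilon>0$, set

$$w(y)=u(x)+\varepsilon-\|y-x\|,\qquad K=\{y\in B_r(x):w(y)\ge u(y)\}.$$

The set $K$ is compact, and $B_{\varepsilon/2}(x)\subset K\subset B_{\varepsilon/(1-\theta)}(x)$. Also, $(w-u)\chi_K\in W_0^{1,p}(\Omega)$, and a.e. on $K$ we have

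$$g(w)f^{**}(\nabla w)=g(w)\le g(u)\le g(u)f^{**}(\nabla u).$$

Vitali's theorem for regular families of closed sets [15, Chapter IV] gives disjoint sets $K_j$ of this kind, with corresponding functions $w_j$, that cover almost all movable points. The series $\sum_j(w_j-u)\chi_{K_j}$ converges in $W^{1,p}_0(\Omega)$, since the supports are disjoint and the gradients have norm at most $1+\gamma(\nabla u)$. Adding its sum to $u$ gives $v$. ∎

**Lemma 2.5.** *For every $m\in S_g$ there is $r(m)>0$, independent of the data, with the following properties.*

*(i) If $\operatorname{diam}\Omega\le r(m)$ and $u_0\equiv m$, then $u\equiv m$.*

*(ii) If $\operatorname{diam}\Omega\le r(m)$, $\gamma=|\cdot|_1$ and $u_0=x_1/2$, then $u=m$ on $\Omega\cap\{u_0=m\}$.*

*(iii) If $g(m)=\min g$, $\gamma=|\cdot|$ and $u_0=x_1/2$, then $u=m$ on $\Omega\cap\{u_0=m\}$ for every $\Omega$.*

*Proof.* By reflection, combined with $x\mapsto-x$, it suffices to prove that $u\ge m$ on $\Omega\cap\{u_0=m\}$.

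We first find $\lambda\ge0$ and a Lipschitz function $c$ on $(-\infty,m]$ such that

$$0\le c\le g,\qquad c(m)=g(m),\qquad c'\le\lambda(g-c),$$

and $c<g$ at points arbitrarily close to $m$. In case (iii), take $c=g(m)$ and $\lambda=0$.

In the other cases, Proposition 1.1 gives $\kappa<0$ and $b<m$ such that $\Psi_\kappa>\Psi_\kappa(m)$ on $[b,m)$. Take the function $c$ built on $[b,m]$ in the proof of Lemma 2.1. Multiply it by a Lipschitz cutoff with values in $[0,1]$ that vanishes at $b$ and equals $1$ near $m$, and extend the product by zero. Near $m$ we have $c'=|\kappa|(g-c)$. Elsewhere $g-c$ is bounded below by a positive constant, so a large $\lambda$ will do.

Let $a$ and $\tau$ correspond to $c$, extend $a$ by zero beyond $m$, and let $\mathcal A$ be a primitive of $a$. Then $\mathcal A(s)<\mathcal A(m)$ for $s<m$.

In case (i), set $w\equiv m$. In the other cases, define $w\le m$ by

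$$\int_{w(x)}^m\frac{ds}{\tau(s)}=(2m-x_1)^+.$$

Since $\tau\ge1$, we have $w\le u_0$. Thus $v=\max\{u,w\}$ is admissible, and $0\le\varphi:=\mathcal A(v)-\mathcal A(u)\in W_0^{1,p}(\Omega)$. It is enough to show that $\varphi=0$.

Put $Y=\{w>u\}$. As in Lemma 2.1, $w$ gives equality in (2.1). Minimality and $c'\le\lambda Ta$ yield

$$\int_Y\big[a(u)\gamma(\nabla u)-a(w)\gamma(\nabla w)\big]dx\le\int_Y\big[c(w)-c(u)\big]dx\le\lambda T\int_\Omega\varphi\,dx.\tag{2.15}$$

In case (i), the left side is $\int_\Omega\gamma(\nabla\varphi)\,dx$. In the other cases, $\gamma(\nabla w)=\partial_1w$ and $\int_\Omega\partial_1\varphi\,dx=0$, so the left side equals

$$\int_Ya(u)\big[\gamma(\nabla u)-\partial_1u\big]dx.\tag{2.16}$$

In case (ii), this is at least $\int_Ya(u)|\partial_2u|\,dx=\int_\Omega|\partial_2\varphi|\,dx$. So in cases (i) and (ii), (2.15) and Poincaré's inequality in the variable $x_2$ give $\varphi=0$ when $\operatorname{diam}\Omega$ is small in terms of $\lambda T$.

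In case (iii), $\lambda=0$, so the nonnegative integrand of (2.16) vanishes. For the Euclidean norm this forces $a(u)\partial_2u=0$ a.e. on $Y$. Hence $\partial_2\varphi=0$, and again $\varphi=0$. ∎

**Proof of Theorem 1.2.** Clearly 1 implies 2.

To see that 2 implies 3, suppose that $|S_g|>0$ and take $f=f_1$. For some $k$, the set $S=\{m\in S_g:r(m)\ge1/k\}$ has positive outer measure. Let $u_0=x_1/2$, and choose a Euclidean ball $\Omega$ of diameter at most $1/k$ such that $S\cap u_0(\Omega)$ has positive outer measure.

By Lemma 2.5(ii), every solution $u$ to $(\mathcal P^{**})$ agrees with $u_0$ on a set of positive measure. Almost everywhere on that set, $f_1(\nabla u)=f_1(e_1/2)>f_1^{**}(e_1/2)$. So $(\mathcal P)$ has no solution.

Finally, assume 3. Let $f\in\mathcal R_0$ and let $u$ solve $(\mathcal P^{**})$. Let $Z$ be the union of $S_g$ and the endpoints of the maximal nondegenerate intervals on which $g$ is constant. Then $|Z|=0$, so $\nabla u=0$ a.e. on $u^{-1}(Z)$.

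By Lemma 2.2, at a.e. point of $\{0<\gamma(\nabla u)<1\}$ the value of $u$ is therefore interior to an interval on which $g$ is constant. Almost all these points are thus movable. The function $v$ of Lemma 2.4 then satisfies $\nabla v=0$ or $\gamma(\nabla v)\ge1$ a.e. Hence $f(\nabla v)=f^{**}(\nabla v)$ a.e., and $v$ solves $(\mathcal P)$. ∎

**Proof of Theorem 1.3.** If $m\in S_g$, take $u_0\equiv m$ and $\Omega$ small. By Lemma 2.5(i), the constant $m$ is the only solution to $(\mathcal P^{**})$. As $f(0)>f^{**}(0)$, $(\mathcal P)$ has no solution.

Conversely, suppose that $S_g=\emptyset$ and that (a) has at most countably many exceptions. If (a) holds at $m$, then either $g$ is monotone near $m$ or $m$ is a strict local extremum point. So $g$ is monotone near every point outside a countable set $Z$.

Let $u$ solve $(\mathcal P^{**})$. Almost every $x$ with $\gamma(\nabla u(x))<1$ and $u(x)\notin Z$ is movable.

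Now let $m\in Z$ with $|\{u=m\}|>0$. By Lemma 2.3, $m$ is sheltered. Since $S_g=\emptyset$, the maximal interval containing $m$ on which $g$ is constant is nondegenerate. By Lemma 2.3 and continuity, this interval contains the values of $u$ near a.e. point of $\{u=m\}$. So almost all these points are movable too.

Lemma 2.4 now gives a solution $v$ to $(\mathcal P^{**})$ with $\gamma(\nabla v)\ge1$ a.e., and $v$ solves $(\mathcal P)$. ∎

## REFERENCES

1. M. Amar and G. Bellettini, A notion of total variation depending on a metric with discontinuous coefficients, *Ann. Inst. H. Poincaré Anal. Non Linéaire* **11** (1994), 91–133.
2. L. Caffarelli and A. Córdoba, Uniform convergence of a singular perturbation problem, *Comm. Pure Appl. Math.* **48** (1995), 1–12.
3. P. Celada, G. Cupini, and M. Guidorzi, A sharp attainment result for nonconvex variational problems, *Calc. Var. Partial Differential Equations* **20** (2004), 301–328.
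4. P. Celada and S. Perrotta, Minimizing nonconvex, simple integrals of product type, *J. Differential Equations* **171** (2001), 148–172.
5. P. Celada and S. Perrotta, On the minimum problem for nonconvex, multiple integrals of product type, *Calc. Var. Partial Differential Equations* **12** (2001), 371–398.
6. A. Cellina, On minima of a functional of the gradient: necessary conditions, *Nonlinear Anal.* **20** (1993), 337–341.
7. B. Dacorogna, "Direct Methods in the Calculus of Variations," 2nd ed., Springer, New York, 2008.
8. G. Friesecke, A necessary and sufficient condition for nonattainment and formation of microstructure almost everywhere in scalar variational problems, *Proc. Roy. Soc. Edinburgh Sect. A* **124** (1994), 437–471.
9. N. Fusco, P. Marcellini, and A. Ornelas, Existence of minimizers for some non convex one-dimensional integrals, *Portugal. Math.* **55** (1998), 167–185.
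10. E. Giusti, "Direct Methods in the Calculus of Variations," World Scientific, Singapore, 2003.
11. S. Krömer, Existence and symmetry of minimizers for nonconvex radially symmetric variational problems, arXiv:0704.3901.
12. F. Maggi, "Sets of Finite Perimeter and Geometric Variational Problems," Cambridge Univ. Press, Cambridge, 2012.
13. L. Modica, The gradient theory of phase transitions and the minimal interface criterion, *Arch. Rational Mech. Anal.* **98** (1987), 123–142.
14. A. Ornelas, Existence and regularity for scalar minimizers of affine nonconvex simple integrals, *Nonlinear Anal.* **53** (2003), 441–451.
15. S. Saks, "Theory of the Integral," 2nd ed., Warsaw, 1937.
16. O. Savin and C. Zhang, Density estimates for Ginzburg–Landau energies with degenerate double-well potentials, arXiv:2506.17000.
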